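# On the Price of Security in Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study index coding with one eavesdropper who must learn nothing about any single message outside its side information. This requirement is known to restrict the ratios between message lengths. We ask how much broadcast rate it costs when the ratios are securely feasible. If each message may be lengthened by a fraction $\varepsilon$, the worst-case ratio of the secure to the non-secure broadcast rate, over all problems of all sizes, is $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. If lengths may be doubled, the ratio is at most 3. For exactly prescribed feasible lengths and $n$ messages, the worst case lies between $\Omega(n^{1/7})$ and $O(\sqrt n)$. When side information is mutual and the eavesdropper has none, the secure capacity region is the non-secure region intersected with an explicit cone. Our codes are deterministic, use no secret key, and have vanishing error and leakage.

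## I. Introduction

In index coding [1], a server broadcasts $n$ messages to $n$ receivers, each of which wants one message and already knows some of the others. Liu, Vellambi, Kim, and Sadeghi [2] studied the capacity region when an eavesdropper must learn nothing about any single unknown message. They found that security imposes homogeneous constraints such as $R_2=R_3$ or $R_3\le R_1+R_2$. In the twenty three-message regions that they tabulate, this is all that security does: each is the non-secure region intersected with a cone. This paper asks how far that pattern extends. Once the message lengths are in feasible proportions, how much longer must a secure broadcast be?

Individual, or weak, security was introduced for network coding in [3], where it often costs no rate. For index coding, [4] characterized the security of a given linear code. For equal message lengths, [5] gave existence conditions and showed that $n-\min_i|A_i|$ transmissions suffice when the eavesdropper knows fewer messages than every receiver. Here $A_i$ is the side information of receiver $i$. Secrecy of all messages jointly, using shared keys, was treated in [6]. Bounds for a model in which the receivers are the adversaries appear in [7], and further converse results in [8]. We know of no earlier determination of the worst-case ratio between the secure and non-secure optima.

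Section II gives the model and the main result, Theorem 1. Section III constructs problems in which security removes almost all of the coding gain. Section IV gives the upper bounds by gluing an arbitrary secure code to an efficient non-secure one. The two sides match asymptotically, including the leading constant, as the length tolerance tends to zero. For exact lengths we do not determine the exponent of $n$. Section V treats mutual side information. Proofs are in the appendices.

## II. System Model and Main Result

Let $V=[n]$. The messages $X_i\in\{0,1\}^{t_i}$, $i\in V$, are independent and uniform. Receiver $i$ wants $X_i$ and knows $X_{A_i}$, where $A_i\subseteq V\setminus\{i\}$. We say that $i$ *knows* $j$ if $j\in A_i$. The eavesdropper knows $X_{A_e}$. The server broadcasts $Y=\phi(X_V)\in\{0,1\}^r$. Logarithms are binary, vector inequalities are coordinatewise, and
$$R(J)=\sum_{j\in J}R_j,\qquad N[J]=J\cup\bigcup_{j\in J}A_j .$$

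The capacity region $\mathcal C$ consists of all $R$ for which there are codes with $r\to\infty$, $t_i/r\to R_i$, and vanishing error probability. The secure capacity region $\mathcal C^{\rm s}$ also requires
$$I(X_i;Y\mid X_{A_e})\to0,\qquad i\notin A_e .$$
Both regions are closed, and both are preserved by scaling down. For a tuple $R\ge0$ of relative message lengths, define the broadcast rates
$$\beta(R)=\inf\{b>0:R/b\in\mathcal C\},\qquad \beta^{\rm s}(R)=\inf\{b>0:R/b\in\mathcal C^{\rm s}\}.$$
The *feasible cone* is $\mathcal K=\{R:\beta^{\rm s}(R)<\infty\}$. The three-message pattern above reads $\mathcal C^{\rm s}=\mathcal C\cap\mathcal K$.

The outer bound and table in [2] treat message rates as exact, whereas the rate constraint $R_i\le t_i/r$ stated there allows longer messages. We cover both readings with a tolerance $\varepsilon\ge0$:
$$\beta^{\rm s}_\varepsilon(R)=\inf\{\beta^{\rm s}(R'):R\le R'\le(1+\varepsilon)R\}.$$
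The added bits are part of the message, so they are known wherever that message is known. We also say that $R$ has *margin* $\varepsilon$ if every $R'$ with $R/(1+\varepsilon)\le R'\le R$ lies in $\mathcal K$.

We measure the price of security by three suprema, each taken over the side information sets, the set $A_e$, and $R\neq0$:

- $\pi(\varepsilon)=\sup\beta^{\rm s}_\varepsilon(R)/\beta(R)$, over all $n$ and all $R\in\mathcal K$;
- $\pi^*(\varepsilon)=\sup\beta^{\rm s}(R)/\beta(R)$, over all $n$ and all $R$ with margin $\varepsilon$;
- $\pi_n=\sup\beta^{\rm s}(R)/\beta(R)$, over problems with at most $n$ messages and all $R\in\mathcal K$.

**Theorem 1 (Price of Security).**

(a) As $\varepsilon\to0$, both $\pi(\varepsilon)$ and $\pi^*(\varepsilon)$ equal
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

(b) $\pi(1)\le3$.

(c) For $n\ge129$, $\ \tfrac12\lfloor(n-1)^{1/7}\rfloor\le\pi_n\le2\sqrt{2n}+4$.

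Appendix E derives Theorem 1 from Theorems 2 and 3 below. Under the constraint $R_i\le t_i/r$, part (b) says that the secure capacity region contains $\frac13(\mathcal C\cap\mathcal K)$. The statement about $\pi^*$ says that a price $p$ occurs at exact lengths only when the margin is at most $p^{-(1-o(1))p}$.

We work with the uncertainty that remains after the broadcast. A set function is *almost entropic* if it is a limit of entropy functions of finite-valued random variables. Write $f(J\mid K)=f(J\cup K)-f(K)$, and omit braces around singletons. A *profile* is an almost entropic function $f$ on $V$ with $f(i\mid A_i)=0$ for all $i$. Its cost is
$$\operatorname{cost}(f)=\sum_{i\in V}f(i)-f(V).$$
For $J\subseteq V$, let $\beta_J$ and $\beta^{\rm s}_J$ be the broadcast rates of the subproblem induced on $J$, the latter against an eavesdropper with no side information.

**Proposition 1.**

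(a) For every $R$ there is a profile $h$ with $h(i)\le R_i$ for all $i$ and $R(V)-h(V)\le\beta(R)$.

(b) If $A_e=\emptyset$, then $\beta^{\rm s}(R)$ is the minimum cost of a profile $g$ with $g(i)=R_i$ for all $i$. It is infinite if there is no such profile.

(c) For general $A_e$ and $U=V\setminus A_e$,
$$\beta^{\rm s}_U(R_U)\le\beta^{\rm s}(R)\le\beta^{\rm s}_U(R_U)+\beta_{A_e}(R_{A_e}).$$

The proof is in Appendix A. Parts (a) and (b) adapt the duality between index codes and storage codes [9], [10]. Treating $X_{A_e}$ separately, as in (c), follows [5, Proposition 5].

## III. Outer Bound from a Layered Construction

Fix integers $m,L\ge2$. Let $\Gamma=\mathbb Z_{mL}\times\mathbb Z_{m^2L}$ and $d_j=(j,j^2)$ for $j\in[m]$. A *path* is a pair $w=(x,j)\in\Gamma\times[m]$, so there are $P=m^4L^2$ paths. The position of $w$ in layer $\ell\in[L]$ is $x+\ell d_j$. Two paths *meet* in a layer if they have the same position there. In each layer, every position is occupied by exactly $m$ paths. Directions in convex position are a standard way of making paths unique [11], [12].

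The problem $\mathcal I(m,L)$ has $A_e=\emptyset$ and $n=PL+1$ messages:

- Message $0$ has length $R_0=P$. It knows $(w,1)$ for every path $w$.
- Message $(w,\ell)$ has length $R_{(w,\ell)}=1$. It knows $(w',\ell)$ for the $m-1$ other paths $w'$ that meet $w$ in layer $\ell$. It also knows $(w,\ell+1)$, where $(w,L+1)$ means message $0$.

**Theorem 2 (Secure Outer Bound).** For $\mathcal I(m,L)$ with these lengths and every $\varepsilon\ge0$,
$$\beta(R)\le P\Big(1+\frac Lm\Big),\qquad\beta^{\rm s}(R)=PL,\qquad\beta^{\rm s}_\varepsilon(R)\ge P\big(L-\varepsilon L^2m^{L+3}\big).$$

The proof is in Appendix B. We note three features of the construction.

1. Without security, each group of $m$ meeting paths is served by one transmission. Hiding message $0$, however, forces the first layer to stay independent given the broadcast. Each receiver must then rely on the next message along its path, and this propagates through all layers.
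2. Uncoded transmission has length $P(L+1)$. For large $m=L$, security therefore removes almost all of an unbounded coding gain.
3. The converse also holds if the server and receivers share a key of vanishing rate, as in [2], and if only the leakage divided by $r$ must vanish.

## IV. Inner Bound by Gluing Two Codes

**Theorem 3 (Secure Inner Bound).** Let $A_e=\emptyset$, $R\in\mathcal K$, and $\beta=\beta(R)$.

(a) If $\varepsilon>0$, $a>0$, and the integer $L$ satisfy $(1+a)^L\ge1+1/\varepsilon$, then
$$\beta^{\rm s}_\varepsilon(R)\le(1+\varepsilon)(L+a+2)\beta .$$

(b) $\beta^{\rm s}_1(R)\le2\beta$.

(c) $\beta^{\rm s}(R)\le(2\sqrt{2n}+3)\beta$.

For arbitrary $A_e$, the same bounds hold with $\beta$ added to each right-hand side.

The proof is in Appendix D. It starts from a secure profile $g$, which may be expensive, and an efficient profile $h$, which may leak. We use $g$ on a set $W=N[I]$ and $h$ elsewhere. This breaks decoding only on the boundary $B=W\setminus I$. Each boundary receiver $v$ is then sent a random bin index of $N[v]$, much like a composite index in [2]. The following Hall-type condition ensures that this repair leaves enough uncertainty to protect every message.

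Given profiles $q$ and $h$, call $I\subseteq V$ *stable for* $(q,h)$ if, with $W=N[I]$,
$$q(N[D]\mid W\cup D)+h(N[D]\mid W)\ge R(D)\tag{1}$$
for all $D\subseteq V\setminus I$ with $|D\setminus W|\le1$.

**Lemma 1 (Gluing).** Suppose that some profile $g$ has $g(i)=R_i$ for all $i$. Let $I$ be stable for $(q,h)$, and put $W=N[I]$ and $B=W\setminus I$. Then there is a profile $q'$ with
$$R_i\le q'(i)-q(i)\le\max\{R_i,\,h(i\mid W)\},\qquad i\in V,\tag{2}$$
$$q'(V\mid W)=q(V\mid W)+h(V\mid W)-R(B).\tag{3}$$

The proof is in Appendix C. Parts (b) and (c) of Theorem 3 apply the lemma once, with $q=0$. Part (a) applies it $L$ times, using the output of each round as $q$ in the next. Each round divides the leakage by $1+a$ and adds only $\beta$ to the cost bound.

## V. Capacity Region for Mutual Side Information

Side information is *mutual* if $j\in A_i$ implies $i\in A_j$.

**Theorem 4.** For mutual side information,
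$$\mathcal K=\{R\ge0:\ R_i\le R(A_i\setminus A_e)\text{ for all }i\notin A_e\}.$$
If $A_e=\emptyset$, then $\mathcal C^{\rm s}=\mathcal C\cap\mathcal K$. For arbitrary $A_e$,
$$\tfrac12(\mathcal C\cap\mathcal K)\subseteq\mathcal C^{\rm s}\subseteq\mathcal C\cap\mathcal K,$$
and the factor $\frac12$ cannot be increased.

**Example 1.** Take unit-length messages $u_1,\dots,u_k,v_1,\dots,v_k$, with $k\ge2$ and $A_e=\{v_1,\dots,v_k\}$. Let $u_j$ and $v_j$ know each other for every $j$, and let $u_1$ and $u_j$ know each other for $j\ge2$. Sending each $X_{u_j}\oplus X_{v_j}$ gives $\beta\le k$. Sending each $X_{v_j}$, together with $X_{u_1}\oplus X_{u_j}$ for $j\ge2$, is secure and has length $2k-1$, which is optimal. In particular, $\mathcal C^{\rm s}=\mathcal C\cap\mathcal K$ already fails for four messages. ∎

Appendix F proves Theorem 4 and the optimality claim in Example 1.

## Appendix A: Proof of Proposition 1

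We use three known facts throughout the appendices.

- **(F1)** Almost entropic functions form a closed convex cone [13, Theorem 1].
- **(F2)** If $f$ is almost entropic, so is $f(\cdot\mid K)$ [14, Lemma 1].
- **(F3)** If $f$ is almost entropic, $K$ is a set, and $s\ge0$, then $f$ has an almost entropic extension by a new element $z$ such that $f(J\cup z)=\min\{f(J)+s,\ f(J\cup K)\}$ for all $J$ ([15, Theorem 2]; see [14, Section 2.4]). We call $z$ a *bin index of $K$ of rate $s$*.

Deleting elements, merging them, or replacing them by constants also preserves almost entropic functions. Note that $\beta$ is monotone in $R$ and that $\beta_J(R_J)\le\beta(R)$. Both follow by fixing the unused message bits at values that minimize the error probability.

**Converse statements.** Take codes for $R/b\in\mathcal C$. Along a subsequence, let
$$h(J)=\lim\frac br\,H(X_J\mid Y).\tag{4}$$
By (F1), (F2), and Fano's inequality, $h$ is a profile. It satisfies $h(i)\le R_i$ and, since $H(Y)\le r$, also $h(V)\ge R(V)-b$. Letting $b\downarrow\beta(R)$ and using compactness proves (a).

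For secure codes, condition on $(Y,X_{A_e})$ in (4) and restrict to $J\subseteq U$. This gives a profile of the subproblem on $U$ with singleton values $R_i$ and cost at most $b$. The converse of (b) follows, and so does the first inequality of (c) once (b) is proved. Conditioning also on a key of $o(r)$ bits, or allowing leakage $o(r)$, does not affect this argument.

**Achievability in (b).** Let $g$ be a profile with $g(i)=R_i$, and let $b>\operatorname{cost}(g)$. Delete messages with $R_i=0$. Every remaining $A_i$ is nonempty, because $g(A_i)\ge g(i)>0$. Assume $R_1=\max_iR_i$, and call $g$ *thin* if $g(V)=R_1$. Fix a small $\eta>0$. Implied constants depend only on $n$ and $g$.

*Step 1: exact dependence.* Choose finite-valued $Z_1,\dots,Z_n$ and $c\ge1/\eta$ with $H(Z_J)=c\,(g(J)+O(\eta))$ for all $J$. List the values of $Z_i$ by decreasing probability given $Z_{A_i}$, and let $K_i$ be the position of the actual value. Then $K_i\le1/\mathsf P(Z_i\mid Z_{A_i})$. Since $\sum_k1/(2k^2)<1$,
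$$H(K_i)\le1+2\,\mathsf E\log K_i\le1+2H(Z_i\mid Z_{A_i})=O(\eta c).$$
If $g$ is thin, define $K_0$ in the same way for $Z_V$ given $Z_1$. Append all these positions to every $Z_i$, as in the proof of [14, Lemma 5]. Entropies change by $O(\eta c)$, and each $Z_i$ is now a function of $Z_{A_i}$. If $g$ is thin, $Z_V$ is also a function of $Z_1$.

*Step 2: uniform binary marginals.* As in [16], take a long joint type class whose type is close to the law of $Z_V$ and has no larger support. By symmetry, its uniform distribution has a uniform marginal on each projection $\Omega_i$. By Dirichlet's simultaneous approximation theorem, we may pass to a Cartesian power in which every $\log|\Omega_i|$ is within $\eta$ of an integer $t_i$.

Label $\min\{|\Omega_i|,2^{t_i}\}$ elements of $\Omega_i$ by distinct $t_i$-bit strings. Discard the $O(\eta)$ fraction of points that have an unlabeled coordinate. With a new scale $c\ge1/\eta$, we obtain $\mathcal S\subseteq\mathcal X=\prod_i\{0,1\}^{t_i}$ such that:

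1. On $\mathcal S$, coordinate $i$ is a function of the coordinates in $A_i$. If $g$ is thin, coordinate $1$ determines the point.
2. Each value of coordinate $i$ occurs in at most $(1+O(\eta))|\mathcal S|2^{-t_i}$ points of $\mathcal S$.
3. $t_i=c\,(R_i+O(\eta))$ and $\log|\mathcal S|=c\,(g(V)+O(\eta))$.

*Step 3: the code.* We choose shifts $y_1,\dots,y_M\in\mathcal X$ and a set $\mathcal G\subseteq\mathcal X$. For $x\in\mathcal G$, the encoder sends some $j$ with $x\in\mathcal S\oplus y_j$. Otherwise it sends $0$. By property 1, all receivers decode correctly on $\mathcal G$. Moreover,
$$I(X_i;Y)\le H(\mathbf 1_{\mathcal G})+t_i-H(X_i\mid Y,\mathcal G).\tag{5}$$

If $g$ is thin, use all shifts whose first coordinate is zero. The translates of $\mathcal S$ are disjoint, and their union $\mathcal G$ has density $|\mathcal S|2^{-t_1}\ge1-O(\eta)$ by property 2. Given $Y=j\neq0$, the message tuple is uniform on a translate. Hence $H(X_i\mid Y,\mathcal G)\ge t_i-O(\eta)$.

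If $g$ is not thin, draw $M=\lceil\eta^{-3}|\mathcal X|/|\mathcal S|\rceil$ independent uniform shifts. The number of translates covering a given point is binomial with mean $\lambda=M|\mathcal S|/|\mathcal X|\in[\eta^{-3},\eta^{-3}+1]$. By Chebyshev's inequality, we can fix the shifts so that the set $\mathcal G$ of points covered at least $(1-\eta)\lambda$ times has density at least $1-\eta$.

Assign each $x\in\mathcal G$ independently to a uniformly chosen covering index. Given the index of $x$, the expected number of other points with the same index and the same $i$th coordinate is at most
$$\mu_i=(1+O(\eta))\,|\mathcal S|2^{-t_i}/\lambda .$$
Since $g(V)>R_i$ and $c\ge1/\eta$, we have $\mu_i\to\infty$ as $\eta\to0$. Averaging over assignments, the chain rule and Jensen's inequality give
$$\mathsf E\,H(X_i\mid Y,\mathcal G)\ge\log|\mathcal G|-\log M-\log(1+\mu_i)=t_i-o(1).$$
Each difference $t_i-H(X_i\mid Y,\mathcal G)$ is nonnegative, so one fixed assignment makes all of them $o(1)$.

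In both cases, the error probability and (5) tend to zero with $\eta$. Also, $\log(M+1)\le c\,(\operatorname{cost}(g)+o(1))$. Taking $r=\lceil cb\rceil$ shows that $R/b\in\mathcal C^{\rm s}$.

**Second inequality of (c).** Send a secure code for $X_U$ and a non-secure code for $X_{A_e}$ side by side. The second codeword is a function of $X_{A_e}$, which is independent of $X_U$, so the leakage is that of the first code.

To match block lengths, take the second code to have zero error and repeat it. This loses no rate [17]. Indeed, in a code with error at most $1/2$, the correctly decoded tuples of some codeword have density at least $2^{-r-1}$. Some $O(r2^r)$ shifts of this set cover all tuples, as a random choice shows. ∎

## Appendix B: Proof of Theorem 2

**Codes.** Without security, send $X_0$ and the XOR of the $m$ messages at each position of each layer. This gives $\beta(R)\le P+PL/m$.

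For a secure code, split $X_0$ into unit pieces $X_{0,w}$, and send $X_{(w,\ell)}\oplus X_{0,w}$ for all $(w,\ell)$. Every receiver can decode. Given the broadcast, $X_0$ is uniform, and hence so is each $X_{(w,\ell)}$. Thus $\beta^{\rm s}(R)\le PL$.

**A property of the paths.** Define sets of paths by $\Lambda(w,1)=\{w\}$ and
$$\Lambda(w,\ell+1)=\bigcup_{w'}\Lambda(w',\ell),$$
where $w'$ ranges over all paths that meet $w$ in layer $\ell$, including $w$. We claim that
$$w'\ne w\text{ meets }w\text{ in layer }\ell\quad\Longrightarrow\quad w\notin\Lambda(w',\ell).\tag{6}$$

This is clear for $\ell=1$. Suppose that $\ell\ge2$, that $w'$ meets $w$ in layer $\ell$, and that $w\in\Lambda(w',\ell)$. Then there are paths $w=w_1,\dots,w_\ell=w'$ such that $w_s$ meets $w_{s+1}$ in layer $s$. Let $j_s$ be the direction index of $w_s$. Comparing positions in layer $\ell$ gives $\sum_{s=2}^\ell d_{j_s}=(\ell-1)d_{j_1}$ in $\Gamma$.

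The coordinates on both sides are positive and smaller than the moduli, so the equality holds in $\mathbb Z^2$. It follows that $\sum_{s=2}^\ell(j_s-j_1)^2=0$. Thus $w'$ and $w$ share both a direction and a position, and $w'=w$. This proves (6).

**Converse.** Let $g$ be a profile with $R_i\le g(i)\le(1+\varepsilon)R_i$ for all $i$. Identify each path $w$ with the message $(w,1)$, so that $A_0$ is the set of all paths. Put
$$\delta_\ell=\max_w g\big((w,\ell)\mid\Lambda(w,\ell)\big),\qquad E_\ell=\delta_1+\dots+\delta_\ell .$$
Note that $E_1=0$.

Fix $w$ and $\ell<L$. Let $z=(w,\ell+1)$ and $\Lambda=\Lambda(w,\ell+1)\setminus\{w\}$. Since $g(A_0)\ge g(0)\ge P$,
$$g(w\mid\Lambda)\ge g(A_0)-g(A_0\setminus w)\ge P-(P-1)(1+\varepsilon)=1+\varepsilon-P\varepsilon .\tag{7}$$

Let $Q$ consist of the messages $(w',s)$ such that $s\le\ell$ and $w'\neq w$ meets $w$ in layer $s$. For each of them, (6) and the definition of $\Lambda$ give $\Lambda(w',s)\subseteq\Lambda$. Therefore $g(Q\mid\Lambda)\le(m-1)E_\ell$. Decoding $(w,\ell),\dots,(w,1)$ in turn shows that $g(w\mid Q\cup z)=0$. Hence
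$$g(w\mid\Lambda\cup z)\le(m-1)E_\ell .\tag{8}$$

By the chain rule, (7), and (8),
$$g(z\mid\Lambda\cup w)=g(z\mid\Lambda)+g(w\mid\Lambda\cup z)-g(w\mid\Lambda)\le P\varepsilon+(m-1)E_\ell .$$
Thus $E_{\ell+1}\le mE_\ell+P\varepsilon$, which gives $E_L\le P\varepsilon m^{L-1}=\varepsilon L^2m^{L+3}$.

Finally, $g(V)\le g(A_0)+PE_L$, whereas $\sum_ig(i)\ge P+g(A_0)+P(L-1)$. So $\operatorname{cost}(g)\ge P(L-E_L)$. Proposition 1(b) gives the bound on $\beta^{\rm s}_\varepsilon$, and $\varepsilon=0$ gives $\beta^{\rm s}(R)\geq PL$. ∎

## Appendix C: Proof of Lemma 1

We first show that the uncertainty of a message can be raised to that of its side information.

**Lemma 2 (Filling).** If $f$ is a profile and $f(u)\le s\le f(N[u])$, then there is a profile $f'\ge f$ with $f'(u)=s$, $f'(V)=f(V)$, and $f'(J)=f(J)$ whenever $u\notin J$.

*Proof.* Add a bin index $z$ of $N[u]$ of rate $s-f(u)$, and merge $z$ into $u$. The stated values follow from (F3). Since $f(z\mid N[u])=0$ and $f(u\mid A_u)=0$, the merged element is determined by $A_u$. The other decoding conditions persist, because their conditioning sets can only grow. ∎

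To prove Lemma 1, start from the almost entropic function
$$f(J)=q(J)+h(J\mid W)+g(J\cap W).$$
If $v\in I$, then $N[v]\subseteq W$, so $f(v\mid A_v)=0$. If $v\notin W$, the last term does not involve $v$, so again $f(v\mid A_v)=0$. If $v\in B$, then $f(v\mid A_v)\le g(v)=R_v$.

For each $v\in B$, add a bin index $z_v$ of $N[v]$ of rate $R_v$. By (F3),
$$f(A_v\cup z_v)=f(N[v])=f(N[v]\cup z_v).$$
Let $Z=\{z_v:v\in B\}$. Then $p=f(\cdot\mid Z)$, restricted to $V$, is a profile. Repeated use of (F3) gives, for $J\subseteq V$,
$$f(J\cup Z)=\min_{F\subseteq B}\big\{f(J\cup N[F])+R(B\setminus F)\big\}.\tag{9}$$

For $J\subseteq W$ and $F\subseteq B$, stability with $D=F$ yields
$$f(N[F]\mid J)\ge f(N[F]\mid W)=q(N[F]\mid W)+h(N[F]\mid W)\ge R(F).$$
For such $J$, the minimum in (9) is therefore attained at $F=\emptyset$. In particular, $f(Z)=R(B)$ and $p(J)=f(J)$ for $J\subseteq W$. For general $J$,
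$$p(J)=\min_{F\subseteq B}\big\{f(J\cup N[F])-R(F)\big\}.\tag{10}$$
Hence $p(i)=q(i)+R_i$ for $i\in W$, and $p(V)=f(V)-R(B)$. So $p$ satisfies (3).

Now let $u\notin W$. We have $p(u)\le f(u)=q(u)+h(u\mid W)$. For $F\subseteq B$ and $D=F\cup u$, stability gives
$$f(N[D])\ge q(u)+q(N[D]\mid W\cup D)+h(N[D]\mid W)\ge q(u)+R_u+R(F).$$
By (10), $p(N[u])\ge q(u)+R_u$.

Apply Lemma 2 in turn to each $u\notin W$ with $p(u)<q(u)+R_u$, raising its value to $q(u)+R_u$. No value decreases, and the values on $W$ and $V$ do not change. The resulting profile satisfies (2) and (3). ∎

## Appendix D: Proof of Theorem 3

First let $A_e=\emptyset$. Since $R\in\mathcal K$, Proposition 1(b) supplies the profile $g$ required by Lemma 1. Take $h$ from Proposition 1(a). For every $W\subseteq V$,
$$\big[R(W)-h(W)\big]+\big[R(V\setminus W)-h(V\mid W)\big]\le\beta,\tag{11}$$
and both brackets are nonnegative.

Call $J$ *acyclic* if it can be ordered so that no member knows a later member. Decoding in this order gives $h(V)=h(V\setminus J)\le R(V\setminus J)$. We thus recover the bound of [18]:
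$$R(J)\le\beta\qquad\text{for acyclic }J.\tag{12}$$

**Growing a stable set.** If $I$ is not stable for $(q,h)$, choose a set $D$ that violates (1) and replace $I$ by $I'=I\cup D$. Since $D$ is nonempty and disjoint from $I$, repeating this step ends in a stable set. With $W=N[I]$, $W'=N[I']$, and $S=D\setminus W$, each step satisfies
$$q(W'\mid W\cup S)+h(W'\mid W)<R(I'\setminus I).\tag{13}$$

If $S$ is nonempty, call its single element a *seed*. A seed lies outside $N[I]$ when it is chosen, and it belongs to $I$ afterwards. Hence no seed knows a later seed. By (12), the seeds have total length at most $\beta$.

If growth starts from $I=\emptyset$, summing (13) gives $h(W)\le R(I)$ at all times. Then $R(B)\le R(W)-h(W)$, and (11) gives
$$R(B)+R(V\setminus W)-h(V\mid W)\le\beta .\tag{14}$$
In particular, $R(B)\le\beta$. These conclusions remain valid if $q$ changes between steps.

**Part (a).** Put $q_0=h$ and $I_0=\emptyset$. For $k=0,\dots,L-1$, grow $I_k$ into a set $I_{k+1}$ that is stable for $(q_k/a,h)$. Let $q'$ be the profile from Lemma 1, and set $q_{k+1}=\frac a{1+a}q'$. Write $W_k=N[I_k]$ and $B_k=W_k\setminus I_k$.

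Since $h(i)\le R_i$, (2) gives $q_{k+1}(i)=(q_k(i)+aR_i)/(1+a)$. Therefore
$$0\le R_i-q_k(i)\le(1+a)^{-k}R_i .\tag{15}$$

Let $\Delta_k=R(V\setminus W_k)-q_k(V\mid W_k)$, so that $\Delta_0\le\beta$. By the chain rule,
$$\Delta_k=\big[R(W_{k+1}\setminus W_k)-q_k(W_{k+1}\mid W_k)\big]+\big[R(V\setminus W_{k+1})-q_k(V\mid W_{k+1})\big],\tag{16}$$
and both brackets are nonnegative by (15). By (3),
$$\begin{aligned}(1+a)\Delta_{k+1}={}&\big[R(V\setminus W_{k+1})-q_k(V\mid W_{k+1})\big]\\&+a\big[R(B_{k+1})+R(V\setminus W_{k+1})-h(V\mid W_{k+1})\big].\end{aligned}$$
By (16) and (14), the right-hand side is at most $\Delta_k+a\beta$. Induction gives $\Delta_k\le\beta$ for all $k$, and (16) then gives
$$q_k(W_{k+1}\mid W_k)\ge R(W_{k+1}\setminus W_k)-\beta .\tag{17}$$

In each growth step from $I_k$ to $I_{k+1}$, we have $q_k(W'\mid W\cup S)\ge q_k(W'\mid W)-R(S)$. Sum (13) over all steps of all $L$ rounds. Using (17), the bound on the seeds, and (11), we obtain
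$$\frac{R(W_L)-L\beta-\beta}{a}+h(W_L)\le R(I_L)\le R(W_L)\le h(W_L)+\beta .$$
Thus $R(W_L)\le(L+a+1)\beta$, and
$$\operatorname{cost}(q_L)\le R(V)-q_L(V\mid W_L)=R(W_L)+\Delta_L\le(L+a+2)\beta .$$

By (15) and the hypothesis on $L$, the singleton values of $(1+\varepsilon)q_L$ lie between $R_i$ and $(1+\varepsilon)R_i$. Proposition 1(b) proves (a).

**Part (b).** Grow $\emptyset$ into a set $I$ that is stable for $(0,2h)$. Summing (13), with $2h$ in place of $h$, gives $2h(W)\le R(I)$. Lemma 1 yields $q'$ with $q'(i)=R_i$ on $W$ and $R_i\le q'(i)\le2R_i$ elsewhere. Hence
$$\begin{aligned}\operatorname{cost}(q')&\le R(W)+2R(V\setminus W)-2h(V\mid W)+R(B)\\&=2\big[R(V)-h(V)\big]+2h(W)-R(I)\le2\beta .\end{aligned}$$

**Part (c).** Grow $\emptyset$ into a set $I$ that is stable for $(0,h)$. Lemma 1 yields $q'$ with $q'(i)=R_i$ for all $i$. By (3) and (14),
$$\operatorname{cost}(q')\le R(V)-h(V\mid W)+R(B)\le R(W)+\beta\le R(I)+2\beta .$$

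To bound $R(I)$, order $I$ by the step of insertion, placing the seed first within its step. If $v$ knows a later element, that element lies in the boundary just before or just after the step that inserts $v$. So the later elements known to $v$ have total length at most $2\beta$.

Let $k=\lceil\sqrt{2n}\rceil$, and call $v\in I$ *long* if $R_v>2\beta/k$. Each element knows fewer than $k$ later long elements. Working from last to first, color the long elements with $k$ colors so that none knows a later element of its own color. Each color class is acyclic. By (12),
$$R(I)\le k\beta+2n\beta/k\le(2\sqrt{2n}+1)\beta,$$
which proves (c).

**Arbitrary $A_e$.** By Proposition 1(c), $R_U$ is feasible for the subproblem on $U$. Apply the bounds above to that subproblem, and leave the lengths in $A_e$ unchanged. Since $\beta_U(R_U)\le\beta$ and $\beta_{A_e}(R_{A_e})\le\beta$, Proposition 1(c) adds at most $\beta$. ∎

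## Appendix E: Proof of Theorem 1

Part (b) and the upper bound in (c) follow from Theorem 3. For the lower bound in (c), take $m=L=\lfloor(n-1)^{1/7}\rfloor$ in Theorem 2. That problem has $L^7+1\le n$ messages and ratio at least $L/2$.

For (a), write $\Phi=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

**Upper bounds.** In Theorem 3(a), take
$$a=\frac{\Phi}{\log\log(1/\varepsilon)},\qquad L=\Big\lceil\frac{\log(1+1/\varepsilon)}{\log(1+a)}\Big\rceil .$$
Then $a=o(\Phi)$ and $L=(1+o(1))\Phi$. So $C=(1+\varepsilon)(L+a+2)$ equals $(1+o(1))\Phi$, and $\pi(\varepsilon)\le C+1$.

Now let $R$ have margin $\varepsilon$, first with $A_e=\emptyset$. For each $J\subseteq V$, divide the coordinates in $J$ by $1+\varepsilon$ and apply Theorem 3(a) to the resulting feasible tuple. This gives a profile $g_J$ of cost at most $C\beta(R)$, with $g_J(i)\le R_i$ for $i\in J$ and $g_J(i)\ge R_i$ for $i\notin J$.

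Pair the profiles whose index sets differ only in element $1$, and mix each pair so that its first singleton value is $R_1$. The inequalities in the other coordinates are preserved. Repeating this for coordinates $2,\dots,n$ gives a convex combination with singleton values exactly $R$. Cost is linear, so $\beta^{\rm s}(R)\le C\beta(R)$.

For general $A_e$, Proposition 1(c) shows that $R_U$ has margin $\varepsilon$ in the subproblem on $U$, and then that $\pi^*(\varepsilon)\le C+1$.

**Lower bounds.** Put $m=\lceil L\log L\rceil$, and now let $L$ be the largest integer with $2\varepsilon L^3m^{L+3}\le1$. Then $L\log L=(1+o(1))\log(1/\varepsilon)$, so $L=(1+o(1))\Phi$. Theorem 2 gives
$$\pi(\varepsilon)\ge\frac{L-1}{1+L/m}=(1-o(1))\Phi .$$

For $\pi^*$, use the same problem with lengths $\tilde R_0=P$ and $\tilde R_{(w,\ell)}=(1+\varepsilon)^\ell$. For small $\varepsilon$, every $R'$ with $\tilde R/(1+\varepsilon)\le R'\le\tilde R$ satisfies, for each path $w$,
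$$R'_{(w,1)}\le\dots\le R'_{(w,L)}\le R'_0\le R'(A_0).$$
We can therefore XOR each $X_{(w,\ell)}$ with a subset of the bits of $X_0$, choosing subsets that increase along each path and that cover $X_0$ in layer $1$. As in Appendix B, this code is decodable and secure. Hence $\tilde R$ has margin $\varepsilon$.

Let $\varepsilon'=(1+\varepsilon)^L-1\le2L\varepsilon$. The lengths $R$ of Theorem 2 satisfy $R\le\tilde R\le(1+\varepsilon')R$, so
$$\beta^{\rm s}(\tilde R)\ge\beta^{\rm s}_{\varepsilon'}(R)\ge P(L-1),\qquad\beta(\tilde R)\le(1+\varepsilon')P(1+L/m).$$
Since $\varepsilon'\to0$, we obtain $\pi^*(\varepsilon)\ge(1-o(1))\Phi$. ∎

## Appendix F: Proof of Theorem 4

First let $A_e=\emptyset$. A profile $g$ with $g(i)=R_i$ satisfies $R_i\le g(A_i)\le R(A_i)$, so the stated inequalities are necessary.

Conversely, assume that they hold. Among profiles with $h(i)\le R_i$ for all $i$, choose one that maximizes $h(V)$. By Proposition 1(a), $R(V)-h(V)\le\beta(R)$.

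Suppose that $h(N[u])<R_u$ for some $u$. Choose $s_j\in[0,R_j]$, $j\in A_u$, with sum $R_u$, and put
$$\sigma(J)=\sum_{j\in A_u}s_j\,\mathbf 1\big[J\cap\{u,j\}\ne\emptyset\big].$$
Each summand describes randomness shared by two messages that know each other, so $\sigma$ is a profile. The profile $h(\cdot\mid N[u])+\sigma$ has singleton values at most $R_i$. Its value on $V$ is $h(V)-h(N[u])+R_u>h(V)$, a contradiction.

Thus $h(N[u])\ge R_u$ for every $u$. Lemma 2 raises every singleton value to $R_u$ without changing $h(V)$. Hence $\beta^{\rm s}(R)=\beta(R)$, which proves the theorem for $A_e=\emptyset$.

For general $A_e$, the subproblem on $U$ also has mutual side information. Proposition 1(c) then gives the description of $\mathcal K$ and the bound $\beta^{\rm s}(R)\le2\beta(R)$ on $\mathcal K$.

Finally, consider Example 1. Let $f$ be the profile (4) of secure codes with broadcast rate $b$. Security gives $f(u_j)=f(u_j\mid v_j)=1$, and decoding gives $f(v_j\mid u_j)=0$. Therefore $f(v_j)=0$ for every $j$. Each $u_j$ with $j\ge2$ is determined by $u_1$ and $v_j$, so $f(V)=f(u_1)=1$. Since $f(V)\ge2k-b$, we get $b\ge2k-1$. The ratio $\beta^{\rm s}/\beta$ is thus at least $2-1/k$, which tends to $2$. ∎
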